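# Fictitious Play without Diminishing Returns: Quasi-Concave Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fictitious Play is known to converge in finite two-player games with strategic complementarities and diminishing returns. We replace diminishing returns by quasi-concavity in the own action, which makes the hypotheses purely ordinal. In every finite two-player game that is quasi-supermodular and quasi-concave, Brown's alternating process settles at a pure Nash equilibrium, under a mild condition on tie-breaking. So does every Continuous-time Fictitious Play path if the game is nondegenerate. The simultaneous discrete-time process does so almost surely if observations are missed independently with a fixed probability in $(0,1)$. When action sets are compact intervals and payoffs are continuous, quasi-supermodular and strictly quasi-concave, alternating play has a pure equilibrium as a limit point. It converges to that equilibrium if payoffs are analytic and best responses are interior and satisfy strict second-order conditions. These games may have improvement cycles. The proofs rest on an integer that is computed from the history of play and never decreases. *JEL classification:* C72, C73, D83.

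*Key words:* Fictitious Play; Strategic Complementarities; Single Crossing; Quasi-Concavity.

## 1 Introduction

Under Fictitious Play (Brown, 1949, 1951), each of two players chooses a best response to the empirical distribution of the opponent's past actions. Beliefs approach equilibrium in zero-sum games (Robinson, 1951) and in weighted potential games (Monderer and Shapley, 1996), but not in all games (Shapley, 1964).

For games with strategic complementarities, the published results need a second hypothesis. Milgrom and Roberts (1990, 1991) cover games with a unique equilibrium. Krishna (1992) allows many equilibria but assumes *diminishing returns*, that is, payoffs concave in the own action. It was conjectured that this assumption can be dispensed with (see Krishna and Sjöström, 1997). Hahn (1999) treated $3\times3$ games, and Berger (2007a) treated $3\times m$ and $4\times4$ games. A general proof was announced by Hahn (2008), but Berger (2009) showed it to be flawed.

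Berger (2007a, 2008) also found that Krishna's supermodularity can be weakened to its ordinal counterpart, the single crossing property of Milgrom and Shannon (1994). Diminishing returns, however, stayed in the theorem. It is a cardinal condition, and a change in a player's attitude to risk can destroy it. Its ordinal counterpart is *quasi-concavity*, a standard assumption in models of oligopoly and coordination.

The difference matters. An average of concave functions is concave, so under diminishing returns the continuous-time process moves between neighboring actions. Berger's proof shows that improvements of this kind cannot form a cycle. An average of quasi-concave functions can have many peaks. The process then jumps, and improving jumps can form cycles (Example 3). It is therefore no longer enough to know that every switch is an improvement.

We show that convergence nevertheless holds. Consider a two-player game that is quasi-supermodular and quasi-concave.

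- If the game is finite, Brown's alternating process settles at a pure equilibrium, for example when players keep their action in case of a tie (Theorem 12). If the game is also nondegenerate, every continuous-time path does so (Theorem 13). This proves the continuous-time conjecture for nondegenerate quasi-concave games of any size.
- In finite games, the simultaneous discrete-time process either settles or miscoordinates infinitely often. It settles almost surely if observations are missed independently with a fixed probability in $(0,1)$ (Theorem 14).
- If actions range over compact intervals and payoffs are continuous and strictly quasi-concave, alternating play has a pure equilibrium as a limit point (Theorem 17). It converges if payoffs are analytic and best responses are interior with strict second-order conditions (Theorem 19).

The proofs use the memory of the process. A player who has lowered her action cannot regain the abandoned level until her opponent has risen above the action he was using at that moment. We record all pending restrictions of this kind in a list with two colors. The number of one-colored blocks in the list never decreases, and perpetual oscillation would force it to grow without bound.

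The starting point is the Improvement Principle of Monderer and Sela (1997), in the form developed by Berger (2007a, 2007b); Biggar and Shames (2025) survey this ordinal approach. The block count is similar in spirit to the counts of sign changes used for monotone differential equations by Smillie (1984) and Mallet-Paret and Smith (1990), although we use none of their results.

Convergence is also known for some other processes. Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) treat stochastic Fictitious Play under cardinal supermodularity. Kukushkin et al. (2005) and Ghosh (2026) treat adjustment toward best responses to the opponent's *current* action, where averages of payoff functions do not arise.

Section 2 gives the definitions. Section 3 derives the restriction that memory imposes on the path of play, and Section 4 studies such paths without reference to a game. Sections 5 and 6 deal with finite games and with games on intervals. Section 7 discusses the limits of the results, and Appendix A contains the proof of the last theorem.

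## 2 Notation and Definitions

### 2.1 Quasi-Supermodular and Quasi-Concave Games

Player 1 chooses $x\in X$ and player 2 chooses $y\in Y$. The sets $X,Y\subset\mathbb R$ are either both finite or both compact intervals of positive length. The payoffs $u(x,y)$ and $v(x,y)$ are continuous. We order $\mathbb R^2$ componentwise and use the maximum norm.

**Definition 1** *(i) The game is* quasi-supermodular *(a QSMG) if for all $x<x'$ and $y<y'$,*
$$u(x',y)\ge u(x,y)\;\Longrightarrow\;u(x',y')\ge u(x,y'),$$
*the same implication holds with both inequalities strict, and $v$ satisfies these conditions with the roles of the players exchanged.*

*(ii) The game is* quasi-concave *if $u(x',y)\ge\min\{u(x,y),u(x'',y)\}$ for all $x<x'<x''$ and all $y$, and likewise for player 2. It is* strictly quasi-concave *if these inequalities are strict.*

*(iii) A finite game is* nondegenerate *if no player is indifferent between two actions against an action of the opponent.*

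These properties are preserved if we exchange the players or reverse both orders. We refer to these operations as *symmetry*. Games with strategic substitutes are covered as well, since they become QSMGs when one order is reversed.

A finite game has *diminishing returns* if each player's payoff increments between consecutive own actions are strictly decreasing. Such a game is quasi-concave. Conversely, take a nondegenerate quasi-concave game, and against each action of the opponent give the $k$-th best action the payoff $-2^k$. The rankings are unchanged and the new game has diminishing returns. Among nondegenerate games, quasi-concavity is thus exactly the ordinal content of diminishing returns.

**Lemma 2** *In a quasi-concave QSMG, let $u(a',c)>u(a,c)$.*

*(i) If $a'<a\le b$, then $u(a',y)>u(b,y)$ for all $y\le c$.*

*(ii) If $b\le a<a'$, then $u(a',y)>u(b,y)$ for all $y\ge c$.*

*The analogous statements hold for player 2.*

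*Proof.* In case (i), quasi-concavity gives $u(b,c)\le u(a,c)<u(a',c)$. If $u(b,y)\ge u(a',y)$ held for some $y<c$, it would hold at $c$ by quasi-supermodularity. The other statements follow by symmetry. □

We call a change of action by one player an *improvement step* if it strictly raises her payoff.

**Example 3** Let $X=Y=\{1,2,3,4\}$, let player 1 choose the row, and let
$$(u,v)=\begin{bmatrix}0,18&0,9&0,4&0,0\\-1,6&2,7&3,3&4,0\\-4,3&5,5&7,2&9,0\\-7,-7&3,-4&6,-1&18,0\end{bmatrix}.$$
This game is nondegenerate, quasi-concave and even supermodular. Against the belief $(0.7,0,0,0.3)$ the rows earn $0,\ 0.5,\ -0.1,\ 0.5$, so the best responses are not neighbors. Every action is a best response to some belief, and there is a cycle of improvement steps
$$(2,2)\to(4,2)\to(4,3)\to(3,3)\to(3,1)\to(2,1)\to(2,2).$$
The game therefore has neither diminishing returns nor an ordinal potential.[^1]

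[^1]: The example conflicts with an intermediate claim in Appendix B of the submitted version of Berger (2007a), that nondegenerate $4\times4$ QSMGs without dominated actions have no improvement cycle. There the $3\times m$ result is applied to subgames, in which actions may be dominated. We do not use this claim.

### 2.2 Fictitious Play

One definition covers all the versions we need.

**Definition 4** *A* weighted Fictitious Play process *is a sequence of profiles $z_t=(x_t,y_t)$, $t=0,1,\dots$, together with* scores $P_t:X\to\mathbb R$ *and* $Q_t:Y\to\mathbb R$. *The initial scores are arbitrary continuous functions, and*
$$P_{t+1}=P_t+\alpha_t\,u(\cdot,y_t),\qquad Q_{t+1}=Q_t+\beta_t\,v(x_t,\cdot)$$
*with weights $\alpha_t,\beta_t\ge0$. We require:*

*(a) $x_t$ maximizes $P_t$, and $y_t$ maximizes $Q_t$.*

*(b) If $x_{t+1}\ne x_t$, then $\alpha_t>0$ and $u(x_{t+1},y_t)>u(x_t,y_t)$. Likewise for player 2.*

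*The passage from $z_t$ to $z_{t+1}$ is called* round $t$.

Condition (b) concerns only ties. By (a),
$$\alpha_t\,[u(x_{t+1},y_t)-u(x_t,y_t)]\ge0,$$
with equality only if both actions maximize both $P_t$ and $P_{t+1}$. So (b) holds if a player keeps her action while it is optimal. It also holds if she always takes the highest maximizer, as in Krishna (1992). In a nondegenerate game it holds under any tie-breaking, provided a player with weight zero does not move. Some restriction on ties is needed even in $2\times2$ games (Monderer and Sela, 1996).

The initial scores can represent any prior beliefs, and growing weights represent discounting. There are three classical cases.

*Simultaneous Fictitious Play* has $\alpha_t=\beta_t=1$.

*Alternating Fictitious Play* (AFP) has $(\alpha_t,\beta_t)=(1,0)$ for even $t$ and $(0,1)$ for odd $t$. This is the process of Brown (1951); see Berger (2007b).

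*Continuous-time Fictitious Play* (CFP) in a finite game is defined as in Berger (2007a). A CFP path is a map $\tau\mapsto(x(\tau),y(\tau))$ from $[0,\infty)$ to $X\times Y$ whose discontinuities have no finite accumulation point. For almost all $\tau\ge1$, each player's action must be a best response to the distribution of the opponent's actions on $[0,\tau]$.

Given a CFP path, choose $1=\tau_0<\tau_1<\cdots\to\infty$ such that the path has a constant value $z_t$ on each interval $(\tau_t,\tau_{t+1})$. Put
$$P_t=\int_0^{\tau_t}u(\cdot,y(\tau))\,d\tau,$$
and define $Q_t$ analogously. By continuity, $x_t$ maximizes both $P_t$ and $P_{t+1}$, and similarly for $y_t$. In a nondegenerate game, $(z_t)$ is therefore a weighted Fictitious Play process with $\alpha_t=\beta_t=\tau_{t+1}-\tau_t$.

### 2.3 Tracks

By (b), a round in which only one player moves is an improvement step. If both move, we try to order the two moves.

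**Definition 5** *A round in which both players move is a* miscoordination *if neither order of the two moves yields two consecutive improvement steps. Consider finitely or infinitely many consecutive rounds without a miscoordination. Their* track *is obtained by omitting the rounds in which nobody moves and splitting each double move into two improvement steps.*

AFP has no double moves and hence no miscoordinations.

CFP in a nondegenerate game has no miscoordinations either. This is Berger's (2007a) Second Improvement Principle. Indeed, $x_t$ and $x_{t+1}$ both maximize $P_{t+1}$, and $x_{t+1}$ maximizes $P_{t+2}$. Hence $u(x_{t+1},y_{t+1})\ge u(x_t,y_{t+1})$, and the inequality is strict if $x_{t+1}\neq x_t$. We may thus let player 2 move first.

## 3 An Improvement Principle for Time Intervals

The Improvement Principle compares a new action with the one just abandoned. The same calculation compares it with any earlier action.

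**Lemma 6** *If player 1 changes to the action $b$ in round $t$, and $s\le t$, then $u(b,y_\tau)\ge u(x_s,y_\tau)$ for some $\tau\in\{s,\dots,t\}$. Likewise for player 2.*

*Proof.* We have $P_s(x_s)\ge P_s(b)$ and $P_{t+1}(b)\ge P_{t+1}(x_s)$. Hence
$$\sum_{\tau=s}^{t}\alpha_\tau\,[u(b,y_\tau)-u(x_s,y_\tau)]\ge0 .$$
Since $\alpha_t>0$, the brackets cannot all be negative. □

We now turn this into a geometric property. A *path* is a finite or infinite sequence $p_0,p_1,\dots$ in the $(x,y)$-plane in which consecutive points differ in exactly one coordinate. *Step $k$* leads from $p_k$ to $p_{k+1}$.

Player 1 makes the steps east and west (E, W), and player 2 makes the steps north and south (N, S). The steps E and N are *rising*, and the steps W and S are *falling*. A step starting at $(a,c)$ receives a *zone* and a *color* as follows.

| Step | Zone | Color |
|---|---|---|
| E | $\{x>a,\ y\ge c\}$ | black |
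| S | $\{x\le a,\ y<c\}$ | black |
| N | $\{x\ge a,\ y>c\}$ | white |
| W | $\{x<a,\ y\le c\}$ | white |

Write $Z_k$ for the zone of step $k$. Note that $p_{k+1}\in Z_k$ and $p_k\notin Z_k$.

**Definition 7** *Step $l>k$* closes *step $k$ if $p_{k+1},\dots,p_l\in Z_k$ and $p_{l+1}\notin Z_k$. A path is* crosswise *if no step is closed by a step of the same player.*

The zone of a rising step can only be left by a falling step, and vice versa. In a crosswise path, therefore, E and S can only be closed by each other, and the same holds for N and W. In particular, *a step can only be closed by a step of its own color*.

**Lemma 8** *In a quasi-concave QSMG, every track is crosswise.*

*Proof.* By symmetry it suffices to consider a W step $k$ from $(a,c)$ to $(a',c)$. Suppose it is made in round $s$ and closed by a step $l$ of player 1, made in round $t$. Then $t>s$, and step $l$ takes her to an action $b\ge a$.

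The profiles $z_{s+1},\dots,z_t$ are among $p_{k+1},\dots,p_l$, which lie in $Z_k$. So $y_\tau\le c$ for $s+1\le\tau\le t$. Since step $k$ is an improvement, Lemma 2 gives $u(a',y_\tau)>u(b,y_\tau)$ for all these $\tau$. As $x_{s+1}=a'$, this contradicts Lemma 6. □

## 4 Crosswise Paths

Fix a crosswise path. Step $k<t$ is *open at time $t$* if $p_{k+1},\dots,p_t\in Z_k$.

Suppose that $k<l$ are both open, and that both are rising or both are falling. Then $p_l\in Z_k$, and hence $Z_l\subset Z_k$. This has two consequences.

- A step that closes $k$ also closes $l$.
- The starting points of the open rising steps form a strictly increasing chain in the order of time. Those of the open falling steps form a strictly decreasing chain.

Arrange the steps open at time $t$ in the list
$$L_t=(\text{rising steps, oldest first}\ \mid\ \text{falling steps, newest first}).$$
We call the bar the *gap*. A *block* is a maximal group of consecutive entries of one color; it may extend across the gap. Blocks are numbered from left to right, and $h_t$ denotes the number of blocks in $L_t$.

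**Lemma 9** *We have $h_{t+1}\ge h_t$. If equality holds, then every block keeps its color, every step that stays open keeps its block number, and the steps closed by step $t$ had the block number that step $t$ receives.*

*Proof.* Suppose step $t$ is rising. It closes no rising step. The falling steps that it closes are the newest ones, so they form a possibly empty group immediately after the gap. Step $t$ itself is entered immediately before the gap.

If step $t$ is falling, it closes a possibly empty group immediately before the gap and is entered immediately after the gap.

In both cases the closed steps have the color of step $t$. So $L_{t+1}$ arises from $L_t$ by replacing a possibly empty group of consecutive entries of one color by a single entry of that color.

If the group is nonempty, the blocks keep their numbers and colors. If it is empty, the new entry either joins an adjacent block of its own color, with the same effect, or increases the number of blocks. □

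For a bounded sequence in the plane, its *upper corner* is the point $(\limsup x,\ \limsup y)$. In general this is not a limit point of the sequence.

**Lemma 10** *If an infinite crosswise path is bounded and $(h_t)$ is bounded, then the upper corner is a limit point of the path.*

*Proof.* By Lemma 9, $h_t$ is constant from some time on. Define the *rank* of each later step as the number of the block it joins. By Lemma 9, such a step can only be closed by a step of the same rank, and steps of equal rank have equal color.

Let $\rho$ be the largest rank that occurs infinitely often. Go to a time after which no larger rank occurs, and let $k_1<k_2<\cdots$ be the subsequent steps of rank $\rho$. Exchanging the players exchanges the colors, so we may assume that these steps are black. Write $p_{k_i}=(a_i,c_i)$. We claim that
$$c_{i+1}\le c_i\qquad\text{and}\qquad p_t\le p_{k_i}\quad\text{for }k_i\le t<k_{i+1}.\tag{1}$$

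If $k_{i+1}=k_i+1$, this holds because a black step does not increase $y$.

Otherwise step $k_i+1$ has a rank below $\rho$. Suppose step $k_i$ were rising. It would then stand immediately before the gap, and the next step would either close it or be entered to its right. Either way the next step would have rank at least $\rho$. So step $k_i$ is falling. Since no step of lower rank can close it, the points $p_{k_i+1},\dots,p_{k_{i+1}}$ lie in its zone. They are therefore all below $p_{k_i}$, which proves (1).

By (1), the sequence $(c_i)$ converges and the upper corner is $(\limsup a_i,\ \lim c_i)$. This is the limit of a subsequence of $(p_{k_i})$. □

**Lemma 11** *There is a number $K(n,m)$ such that every crosswise path in a grid $X\times Y$ with $|X|=n$ and $|Y|=m$ has at most $K(n,m)$ steps.*

*Proof.* Suppose there is an infinite crosswise path in the grid. A strictly monotone chain has fewer than $n+m$ points, so $h_t\le2(n+m)$. By Lemma 10 the upper corner $\bar p$ is visited infinitely often. Moreover, $p_t\le\bar p$ from some time on.

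Take a step that starts at $\bar p$ after this time. It is falling, and by symmetry we may assume it is a W step. Since the path returns to $\bar p$, the step is eventually closed, necessarily by an N step. That step ends at a point whose second coordinate exceeds that of $\bar p$, a contradiction.

So the crosswise paths from a given point, ordered by extension, form a finitely branching tree without an infinite branch. By König's lemma the tree is finite. It depends only on $n$, $m$ and the position of the starting point in the grid. □

## 5 Fictitious Play in Finite Games

Throughout this section $K=K(|X|,|Y|)$.

**Theorem 12** *Consider a weighted Fictitious Play process in a finite quasi-concave QSMG.*

*(i) Any sequence of consecutive rounds without a miscoordination contains at most $K$ changes of action.*

*(ii) If there are only finitely many miscoordinations and $\sum_t\alpha_t=\sum_t\beta_t=\infty$, then $z_t$ is eventually constant and equal to a pure Nash equilibrium.*

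*In particular, every AFP process settles at a pure Nash equilibrium.*

*Proof.* Part (i) follows from Lemmas 8 and 11. Under the hypotheses of (ii), it shows that $z_t=(a,c)$ for all large $t$. If $u(x,c)>u(a,c)$ for some $x$, then $P_t(x)-P_t(a)\to\infty$, contradicting (a). The same applies to player 2. □

By Sections 2.2 and 2.3, a CFP path in a nondegenerate game defines a weighted process with divergent sums of weights and no miscoordination. This gives the result for continuous time.

**Theorem 13** *In a finite nondegenerate quasi-concave QSMG, every CFP path switches at most $K$ times after time 1 and ends at a strict Nash equilibrium. The beliefs converge to this equilibrium.*

Theorem 13 contains Theorem 19 of Berger (2007a), which assumes diminishing returns. The bound $K$ depends neither on the payoffs nor on the initial beliefs.

Simultaneous Fictitious Play can miscoordinate forever, even in a $2\times2$ coordination game (Fudenberg and Kreps, 1993). By Theorem 12 this is the only way in which it can fail to settle. An arbitrarily small amount of inattention removes the problem.

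**Theorem 14** *Let the game be a finite quasi-concave QSMG, and let $0<\epsilon<1$. Let all weights $\alpha_t,\beta_t$ be independent, equal to $0$ with probability $\epsilon$ and to $1$ otherwise. Let each player keep her action while it maximizes her score, and otherwise take the highest maximizer. Then, almost surely, play settles at a pure Nash equilibrium.*

*Proof.* Call a round *active* if somebody moves. Given the history, a double move is possible only if each player would move on receiving weight 1. In that case a double move has probability $(1-\epsilon)^2$, and the round is active with probability $1-\epsilon^2$. The ratio of these two numbers is at most $1-\epsilon$.

Hence, given any history, the probability that there is a next active round and that it is a double move is at most $1-\epsilon$. So with probability at least $\epsilon^{K+1}$, there is no double move among the next $K+1$ active rounds (or among all remaining ones, if there are fewer). By Theorem 12(i), at most $K$ active rounds remain in that event.

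The probability of at least $j(K+1)$ active rounds is therefore at most $(1-\epsilon^{K+1})^j$. So almost surely there are only finitely many. Both sums of weights diverge almost surely, and Theorem 12(ii) applies. □

## 6 Fictitious Play in Games on Intervals

Now let $X$ and $Y$ be compact intervals, and let the game be a strictly quasi-concave QSMG. Best responses $r_1(y)$ and $r_2(x)$ to pure actions are then unique and continuous, and by quasi-supermodularity they are nondecreasing. A player's payoff is strictly increasing in her action up to the best response and strictly decreasing beyond it. Define
$$U=\{x\le r_1(y),\ y\le r_2(x)\},\qquad D=\{x\ge r_1(y),\ y\ge r_2(x)\},$$
$$G_b=\{x<r_1(y),\ y>r_2(x)\},\qquad G_w=\{x>r_1(y),\ y<r_2(x)\}.$$

The pure equilibria are the points of $U\cap D$. The complement of $U\cup D$ is the union of the disjoint, relatively open sets $G_b$ and $G_w$. An improvement step starting in $G_b$ is black, and one starting in $G_w$ is white.

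Fix an AFP process. Let $\Omega$ be the set of limit points of $(z_t)$. Write $\bar z=(\bar x,\bar y)$ for the upper corner and $\underline z=(\underline x,\underline y)$ for the pair of lower limits. The next lemma is the dominance argument of Milgrom and Roberts (1990).

**Lemma 15** *We have $\bar z\in U$ and $\underline z\in D$.*

*Proof.* By symmetry it suffices to show $\bar x\le r_1(\bar y)$. Suppose $b=r_1(\bar y)<\bar x$. By Lemma 2, $u(b,y)>u(\bar x,y)$ for all $y\le\bar y$. By compactness there is $\epsilon>0$ such that $u(b,y)-u(x,y)\ge\epsilon$ whenever $|x-\bar x|\le\epsilon$ and $y\le\bar y+\epsilon$.

Hence $P_t(b)-P_t(x)\to\infty$, uniformly for $|x-\bar x|\le\epsilon$. These actions are eventually never played, contradicting the definition of $\bar x$. □

**Lemma 16** *Every point of $\Omega\cap(U\cup D)$ is a Nash equilibrium.*

*Proof.* By symmetry it suffices to exclude a point $(a,c)\in\Omega$ with $a<r_1(c)$ and $c\le r_2(a)$. We show that $\underline y\ge c$. Lemma 15 then gives $\underline x\ge r_1(c)>a$, which is a contradiction.

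We may assume $c>\min Y$. Take any $c'<c$ close enough to $c$ that $a<r_1(c')$. Since $c\le r_2(a)$, we have $v(a,c)>v(a,c')$. Choose $s$ with $z_s$ so close to $(a,c)$ that
$$x_s<r_1(c'),\qquad y_s>c',\qquad v(x_s,y_s)>v(x_s,c').$$

Let $R=\{x\ge x_s,\ y>c'\}$, and take any $(x,y)\in R$. Against $y$, the action $x_s$ is strictly better than every smaller action, because $x_s<r_1(y)$. Against $x$, the action $y_s$ is strictly better than every action $b\le c'$, by Lemma 2.

By Lemma 6, neither player can be the first to take the process out of $R$ after time $s$. So $\underline y\ge c'$. Now let $c'$ tend to $c$. □

**Theorem 17** *In a strictly quasi-concave QSMG with compact intervals as action sets and continuous payoffs, every AFP process has a pure Nash equilibrium as a limit point.*

*Proof.* Suppose not. By Lemma 16, $\Omega\subset G_b\cup G_w$. By Lemma 15, $\bar z\notin\Omega$, and in particular the track is infinite.

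The sets $\Omega\cap G_b$ and $\Omega\cap G_w$ are compact and disjoint. So there are $d>0$ and a time after which every $z_t$ lies in $G_b\cup G_w$, and profiles in different regions are at least $d$ apart.

Consider the track from this time on. It is crosswise by Lemma 8, and steps of different colors start at least $d$ apart. The starting points of the open rising steps form an increasing chain, so each change of color along this chain raises $x+y$ by at least $d$. The number of such changes is therefore bounded. The same holds for the open falling steps.

Thus $(h_t)$ is bounded, and Lemma 10 gives $\bar z\in\Omega$, a contradiction. □

To obtain convergence, we must prevent play from leaving an equilibrium and returning to it again and again.

**Definition 18** *A game on compact intervals is* regular *if $u$ and $v$ are real-analytic on a neighborhood of $X\times Y$ and the following conditions hold for player 1 and, analogously, for player 2:*

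*(i) $u_x(\min X,y)>0>u_x(\max X,y)$ for all $y$;*

*(ii) $u_{xx}<0$ wherever $u_x=0$.*

A regular game is strictly quasi-concave, but its payoffs need not be concave.

**Theorem 19** *In a regular QSMG, every AFP process converges to a pure Nash equilibrium.*

*Proof.* See Appendix A.

One example is price competition with profits $(x-k)\,q(x,y)$, and similarly for the rival. Assume that demand $q$ is positive and analytic, and that $\log q$ is supermodular and concave in the own price. Let prices range over an interval above the unit cost $k$ that contains the best responses in its interior. The game is then a regular QSMG.

Another example has payoffs $e^{-(x-r_1(y))^2}$ and $e^{-(y-r_2(x))^2}$, where $r_1,r_2$ are any increasing analytic maps into the interiors of the action sets. Such games can have any finite number of equilibria, and expected payoffs can have many peaks.

## 7 Discussion

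For continuous-time play in nondegenerate finite games, and for alternating play in finite games, both hypotheses of Krishna's theorem can be replaced by their ordinal versions. Convergence then depends only on how the players rank their actions against pure actions of the opponent. It holds although improvement cycles may exist. What excludes cyclic play is the comparison of a new action with all earlier ones, summarized by the number of blocks.

The results have limits. We make no claim about games that are not quasi-concave, and we do not know whether quasi-concavity for one player suffices. For unperturbed simultaneous updating we prove only the alternative in Theorem 12, not convergence of beliefs. The list of Section 4 is specific to two players with one-dimensional actions. Finally, analyticity enters Theorem 19 only to make equilibria isolated and expected payoffs strictly concave near their maximizers. Whether continuity alone suffices for convergence remains open.

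## A Proof of Theorem 19

By the implicit function theorem, $r_1$ and $r_2$ are analytic, and they take interior values. The analytic function $r_1(r_2(x))-x$ is positive at $\min X$, so it has finitely many zeros in $X$. Hence there are finitely many pure equilibria, all interior.

By Theorem 17 there are an equilibrium $e=(a,c)$ and times $t_k\to\infty$ with $z_{t_k}\to e$. Assume that $z_t$ does not converge to $e$.

*Step 1: Concavity near $e$.* Let $\bar P_t=P_t/\sum_{\tau<t}\alpha_\tau$. Up to a term that tends to zero uniformly, $\bar P_t$ is the expected payoff against the empirical distribution of player 1's observations. After passing to a subsequence, these distributions at the times $t_k$ converge weakly to some $\mu$. Then $\bar P_{t_k}$ converges uniformly to
$$f=\int u(\cdot,y)\,d\mu(y).$$

The function $f$ is analytic, since $u$ extends holomorphically to a complex neighborhood of the compact set $X\times Y$. It is not constant, since $f'(\min X)>0$. It is maximal at the interior point $a$, since $x_{t_k}$ maximizes $\bar P_{t_k}$. Its first nonvanishing derivative at $a$ is therefore of even order and negative, and $f$ is strictly concave near $a$. Passing to a further subsequence gives a corresponding function $g$ for player 2.

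Since $u_{xx}(e)<0$ and $v_{yy}(e)<0$, there are compact intervals $I\subset X$ and $J\subset Y$, with $e$ in the interior of $I\times J$, such that:

- $f$ and all $u(\cdot,y)$ with $y\in J$ are strictly concave on $I$;
- $g$ and all $v(x,\cdot)$ with $x\in I$ are strictly concave on $J$.

Let $V=\{|z-e|\le\delta\}$, with $\delta>0$ so small that:

- $V\subset I\times J$, and $V$ contains no equilibrium other than $e$;
- every improvement step starting in $V$ ends in $I\times J$;
- $z_t\notin V$ for infinitely many $t$.

The second property can be achieved by compactness, because $a$ and $c$ are the unique best responses to each other. For large $k$ we have $z_{t_k}\in V$. Let $T_k$ be the first time after $t_k$ at which the process is outside $V$.

*Step 2: The steps become small.* We claim that
$$\max_{t_k\le t<T_k}|z_{t+1}-z_t|\to0\qquad(k\to\infty).\tag{2}$$

Otherwise there are $\gamma>0$ and, for infinitely many $k$, times $s_k\in[t_k,T_k)$ at which one player, say player 1, moves by at least $\gamma$. Both $x_{s_k}$ and $x_{s_k+1}$ lie in $I$. All observations from time $t_k$ to time $s_k$ lie in $J$, so
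$$\bar P_{s_k}=\lambda_k\bar P_{t_k}+(1-\lambda_k)\int u(\cdot,y)\,d\nu_k(y)$$
with $\lambda_k\in[0,1]$ and a probability measure $\nu_k$ on $J$.

Along a subsequence, these functions converge uniformly to
$$\lambda f+(1-\lambda)\int u(\cdot,y)\,d\nu(y)$$
for some $\lambda\in[0,1]$ and some probability measure $\nu$ on $J$. This limit is strictly concave on $I$. The functions $\bar P_{s_k+1}$ have the same limit. Along a further subsequence, $x_{s_k}$ and $x_{s_k+1}$ converge to two distinct maximizers of the limit in $I$. This is impossible, and (2) follows.

*Step 3: Small steps cannot leave $V$.* Choose $0<\eta<\delta/4$ such that $|z-e|\le2\eta$, with $z=(x,y)$, implies
$$|r_1(y)-a|<\delta/2\qquad\text{and}\qquad|r_2(x)-c|<\delta/2.$$

The compact ring $R=\{\eta\le|z-e|\le\delta\}$ contains no equilibrium. By Lemma 16, $\Omega\cap R\subset G_b\cup G_w$. As in the proof of Theorem 17, there is $d>0$ such that all sufficiently late profiles in $R$ lie in $G_b\cup G_w$, and those in different regions are at least $d$ apart.

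Take $k$ so large that this applies from time $t_k$ on, that $|z_{t_k}-e|<\eta$, and that the maximum in (2) is below $\min\{d,\eta\}$. Let $s$ be the last time in $[t_k,T_k)$ with $|z_s-e|<\eta$. Put
$$z'=(x',y')=z_{s+1},\qquad z''=(x'',y'')=z_{T_k-1}.$$
Then $|z'-e|<2\eta$, so $s+1\le T_k-1$. Also $|z''-e|>\delta-\eta>\delta/2$.

The profiles $z_{s+1},\dots,z_{T_k-1}$ lie in $R$, and consecutive ones are less than $d$ apart. So they all lie in the same region. Suppose it is $G_b$. Then every step between them is E or S, and hence $x'\le x''$ and $y''\le y'$. Since $z''\in G_b$ and best responses are nondecreasing,
$$x'\le x''<r_1(y'')\le r_1(y'),\qquad r_2(x')\le r_2(x'')<y''\le y'.$$
If the region is $G_w$, all these inequalities are reversed. In both cases the choice of $\eta$ gives $|z''-e|<\delta/2$, a contradiction. Hence $z_t\to e$. □
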